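# Staying ahead in the Feldman bandit problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the Feldman bandit problem, in which good arms have win probability $u$, bad arms have win probability $v$, and $0<v<u<1$. We ask whether the policy that always plays the arm most likely to be good can be coupled with any other policy so that it is never behind in its number of wins. For every number of arms and all positive initial probabilities, we show that this is possible if and only if $u(1-u)^r=v(1-v)^r$ for some positive integer $r$. Otherwise no policy has the property. The criterion extends to any number of good arms and to integer rewards with a monotone likelihood ratio. In the continuous-time Poisson version the coupling exists for all rates.

*Keywords:* Multi-armed bandit; myopic policy; coupling; skip-free random walk

*2020 Mathematics Subject Classification:* Primary 62L05; Secondary 60E15, 90C40

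## 1. Introduction

Consider a player who pulls one of $m\ge 2$ arms in each of a sequence of games. One arm wins with probability $\alpha$ and the rest with probability $\beta$, where $\alpha\ne\beta$ are known numbers in $(0,1)$. Each arm has a given positive initial probability of being the $\alpha$ arm. Put $u=\max(\alpha,\beta)$ and $v=\min(\alpha,\beta)$, and call an arm good or bad according to whether its win probability is $u$ or $v$. Write $T_n$ for the number of wins in games $1,\dots,n$, and $\pi$ for the policy that always pulls an arm currently most likely to be good.

That $\pi$ maximizes $\mathbb E[T_n]$ was shown for two arms by Bradt, Johnson and Karlin [3] when $u+v=1$ and by Feldman [5] in general, and for $m$ arms by Rodman [12]. Banks and Sundaram [1] obtained a discounted analogue for independent arms. Nouiehed and Ross [10] conjectured that $\pi$ maximizes $\mathbb P(T_n\ge k)$ for all $k$ and $n$, and Chen, Lin and Zhang [4] proved this for two arms. The conjecture says that, once $n$ is fixed, $\pi$ can be coupled with any rival so that it is not behind after game $n$. We ask whether one coupling can serve for all $n$.

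Say that a policy $\sigma$ *dominates* $\sigma'$ if their win processes $(T_n)$ and $(T'_n)$ can be constructed on one probability space so that $T_n\ge T'_n$ for all $n$. Only the two win processes are coupled; the good arms need not be the same. Call a policy *pathwise optimal* if it dominates every policy. Such a policy maximizes every bounded increasing functional of the win process, for instance the probability of reaching a goal before being ruined. The closest earlier work concerns that goal problem. For two arms, Berry and Fristedt [2] showed that $\pi$ solves it when $u+v=1$ and in the degenerate case $v=0$, and they gave an example in which it does not.

The answer turns out to be arithmetic. We prove that $\pi$ is pathwise optimal if and only if

$$\frac{\log(u/v)}{\log\big((1-v)/(1-u)\big)}\quad\text{is an integer,}\tag{1.1}$$

and that otherwise no policy is. Neither the number of arms nor the initial probabilities matter. The ratio equals $r$ on the curve $u(1-u)^r=v(1-v)^r$. The first of these curves is the line $u+v=1$, and the second passes through $(u,v)=(\frac47,\frac17)$. On all of the curves, and for every $m$, it follows that $\pi$ solves the goal problem and that the conjecture of [10] holds.

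In Section 2 we set up a more general model, in which all the proofs are given. In Section 3 we prove that the condition is sufficient, and in Section 4 that it is necessary. In Section 5 we show that no condition is needed in continuous time. Section 6 contains final remarks.

## 2. The posterior state

We allow a game to yield several wins. Its *result* lies in a set $\mathcal X\subseteq\{0,1,2,\dots\}$ containing $0$. The result has mass function $g$ if the arm is good and $b$ if it is bad, where $g\neq b$ are positive on $\mathcal X$ and $g/b$ is nondecreasing. The results are denoted $X_1,X_2,\dots$, and $T_n=X_1+\dots+X_n$.

Let $\rho=g(0)/b(0)\in(0,1)$, and define the *score* $s(x)$ of a result by

$$g(x)=\rho^{-s(x)}b(x).$$

Thus $s$ is nondecreasing and $s(0)=-1$. In the Bernoulli case, $s(1)$ is the ratio in (1.1).

We also allow more general initial probabilities. Fix $c_0,\dots,c_m\ge0$, with $c_k>0$ for some $0<k<m$. For $y\in\mathbb R^m$ and a set $A$ of arms, let $y(A)=\sum_{i\in A}y_i$. We say that the *state* is $y$ if the set of good arms equals $A$ with probability

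$$\frac{c_{|A|}\,\rho^{-y(A)}}{Z(y)},\qquad\text{where } Z(y)=\sum_A c_{|A|}\,\rho^{-y(A)}.$$

The cases $\alpha>\beta$ and $\alpha<\beta$ arise when only $c_1$, or only $c_{m-1}$, is nonzero. Independent arms arise when every $c_k=1$. The use of unnormalized weights goes back to [12].

Let $e_i$ be the $i$th unit vector, and put

$$\gamma(h)=\frac{\rho^{-h}-1}{1-\rho}.$$

Note that $\gamma$ is increasing, $\gamma(-1)=-1$, and $\gamma(0)=0$.

**Lemma 2.1.** (a) *Suppose that a deterministic policy, started in state $y$, pulls arms $j_1,\dots,j_n$ when the results are $x_1,\dots,x_n$. These results lead to the state $y'=y+\sum_t s(x_t)e_{j_t}$, and they have probability $b(x_1)\cdots b(x_n)Z(y')/Z(y)$.*

(b) *For all $h$,* $\;Z(y+he_i)=Z(y)+\gamma(h)[Z(y)-Z(y-e_i)]$.

(c) *For $i\ne j$,*

$$Z(y-e_j)-Z(y-e_i)=(\rho^{-y_i}-\rho^{-y_j})\,C_{ij}(y),$$

*where $C_{ij}(y)$ is positive, does not depend on $y_i$ or $y_j$, and is nondecreasing in the other coordinates.*

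*Proof.* Part (a) is Bayes' formula. Part (b) holds because $Z$ is an affine function of $\rho^{-y_i}$. In (c), the sets containing both or neither of $i,j$ cancel, which leaves $C_{ij}(y)=(1-\rho)\sum_{A\not\ni i,j}c_{|A|+1}\rho^{-y(A)}$. □

Arm $i$ is good with probability $[Z(y)-Z(y-e_i)]/[(1-\rho)Z(y)]$. By (c), therefore, $\pi$ pulls an arm with the largest coordinate. Since $Z$ is symmetric, the rule for breaking ties does not affect the law of the results. We break ties in favor of the lowest label.

Call $f\colon\mathcal X^n\to\mathbb R$ a *payoff* if it is a bounded nondecreasing function of the $n$ partial sums of its arguments. If $f$ is a payoff on $\mathcal X^n$, then $f_x=f(x,\cdot)$ is a payoff on $\mathcal X^{n-1}$.

We use the following form of Strassen's theorem [8]. Two real random sequences can be coupled so that the first is termwise at least the second if and only if every bounded nondecreasing function of finitely many terms has at least as large a mean for the first. Hence a policy is pathwise optimal if and only if it maximizes the mean of every payoff.

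## 3. The case of integer scores

Throughout this section we suppose that every score is an integer.

### 3.1. The law of the results under $\pi$

Let $y^0=y,y^1,y^2,\dots$ be the states visited by $\pi$ when it starts in $y$ and every result is $0$. Let $i_k$ be the arm it pulls in $y^k$, so that $y^{k+1}=y^k-e_{i_k}$, and put

$$F_y(k)=Z(y^k),\qquad k\ge0.$$

We first show that this one sequence determines the law of the results.

Let $F=(F(0),F(1),\dots)$ be any real sequence. Extend it to negative arguments by

$$F(-h)=F(0)+\gamma(h)[F(0)-F(1)],\qquad h\ge1,\tag{3.1}$$

and define the sequence $U_xF$ by $U_xF(k)=F(k-s(x))$, $k\ge0$. Given results $x_1,\dots,x_n$, let $S_0=0$, $S_t=s(x_1)+\dots+s(x_t)$, and

$$M=\max_{0\le t\le n}(-S_t),\qquad H=S_n+M=\max_{0\le t\le n}(S_n-S_t).$$

Set

$$L_F(x_1,\dots,x_n)=F(M)+\gamma(H)[F(M)-F(M+1)].$$

For a payoff $f$ on $\mathcal X^n$, define

$$J_f(F)=\mathbb E_b[f(X_1,\dots,X_n)L_F(X_1,\dots,X_n)],$$

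where under $\mathbb E_b$ the $X_t$ are independent with mass function $b$. The expectation is finite because $M\le n$ and $\mathbb E_b[\rho^{-S_n}]=1$. It is a linear function of $F(0),\dots,F(n+1)$. When $n=0$, $f$ is a constant and $J_f(F)=fF(0)$.

**Lemma 3.1.** *For $n\ge1$,*

$$J_f(F)=\sum_x b(x)J_{f_x}(U_xF).\tag{3.2}$$

*Moreover, for $n\ge0$ and any initial state $y$,*

$$Z(y)\,\mathbb E_\pi[f]=J_f(F_y).\tag{3.3}$$

*Proof.* For (3.2), it suffices to show that $L_F(x_1,\dots,x_n)=L_{U_{x_1}F}(x_2,\dots,x_n)$. Let $r=s(x_1)$, and let $M',H'$ be the values of $M,H$ for $x_2,\dots,x_n$. If $M'\ge r$, then $M=M'-r$ and $H=H'$, and the identity is immediate. Otherwise, with $h=r-M'\ge1$, we have $M=0$ and $H=H'+h$. The identity then follows from (3.1), because $\gamma(h)-\gamma(h-1)=\rho^{-h}$ and $\gamma(h)+\rho^{-h}\gamma(H')=\gamma(H'+h)$.

Now let $y'=y+s(x)e_{i_0}$ be the state of $\pi$ after a first result $x$. We claim that $F_{y'}=U_xF_y$. This is clear if $s(x)=-1$. If $s(x)\ge0$, a run of zeros from $y'$ lowers coordinate $i_0$ one unit at a time until the state is $y$ again, so the claim follows from Lemma 2.1(b). Equation (3.3) now follows by induction on $n$ from Lemma 2.1(a) and (3.2). □

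The next lemma says that it does not help to begin with a game on an extra arm known to be bad.

**Lemma 3.2.** *If $D$ is a nonincreasing convex sequence and $f$ is a payoff on $\mathcal X^n$, $n\ge1$, then*

$$\sum_x b(x)J_{f_x}(D)\le J_f(D).$$

*Proof.* We need two properties of $L_D$. First, increasing one result cannot increase $M$ or decrease $H$. Hence $L_D$ is nondecreasing in each argument. Second, with $M,H$ computed from $x_1,\dots,x_{n-1}$,

$$L_D(x_1,\dots,x_{n-1},x)=D(M)+\gamma(H+s(x))[D(M)-D(M+1)].$$

This includes the case $H+s(x)=-1$, since $\gamma(-1)=-1$. Because $\sum_xb(x)\gamma(H+s(x))=\gamma(H)$, it follows that $L_D$ is a martingale under $\mathbb E_b$.

Let $Y,X_1,\dots,X_n$ be independent with mass function $b$. For $0\le t\le n$, let $W_t$ consist of the first $n$ terms of $(X_1,\dots,X_t,Y,X_{t+1},\dots,X_n)$, and put

$$a_t=\mathbb E_b[f(W_t)L_D(X_1,\dots,X_n)].$$

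Then $a_n=J_f(D)$ and, by the martingale property, $a_0=\sum_xb(x)J_{f_x}(D)$.

To compare $a_t$ with $a_{t-1}$, condition on all the variables except $X_t$ and $Y$. We may then write $f(W_t)=\phi(X_t,Y)$, $f(W_{t-1})=\phi(Y,X_t)$, and $L_D=\psi(X_t)$. Here $\psi$ is nondecreasing. Also $\phi(x,z)\ge\phi(z,x)$ for $x\ge z$, because putting the larger of two adjacent results first lowers no partial sum. Since $X_t$ and $Y$ are exchangeable,

$$a_t-a_{t-1}=\tfrac12\,\mathbb E_b\big[(\phi(X_t,Y)-\phi(Y,X_t))(\psi(X_t)-\psi(Y))\big]\ge0.\qquad\square$$

**Lemma 3.3.** *If $F'(0)=F(0)$ and $F'(k)\ge F(k)$ for all $k\ge1$, then $J_f(F')\le J_f(F)$ for every payoff $f$.*

*Proof.* Let $I_k$ be the indicator sequence of $\{0,\dots,k\}$. By linearity,

$$J_f(F')-J_f(F)=\sum_{k=1}^{n+1}[F'(k)-F(k)]\,[J_f(I_k)-J_f(I_{k-1})].$$

It therefore suffices to show that $J_f(I_k)$ is nonincreasing in $k\ge 0$. We use induction on $n$, the case $n=0$ being clear. For $k\ge1$ we have $U_xI_k=I_{k+s(x)}$, so (3.2) gives

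$$J_f(I_k)=\sum_xb(x)J_{f_x}(I_{k+s(x)}).$$

By the induction hypothesis, the right side is nonincreasing in $k\ge1$ and is at most $\sum_xb(x)J_{f_x}(I_0)$. Since $I_0$ is nonincreasing and convex, Lemma 3.2 bounds this last sum by $J_f(I_0)$. □

### 3.2. Maximizing every payoff

It remains to describe the effect of starting with an arbitrary arm. We split $F_y$ into two parts. Up to an inequality in the direction required by Lemma 3.3, the first part is updated as it would be under $\pi$, and the second is left unchanged.

**Lemma 3.4.** *For each state $y$ and arm $j$ we can write $F_y=\tilde F+D$, with $D$ nonincreasing and convex, in such a way that, for every result $x$,*

$$F_{y+s(x)e_j}(l)\ge U_x\tilde F(l)+D(l),\qquad l\ge0,\tag{3.4}$$

*with equality when $l=0$.*

*Proof.* Let $t$ be the least $k$ such that $i_k=j$; it is finite because the coordinates of $y$ are. Note that $y^k_j=y_j$ for $k\le t$. Define

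$$d_k=Z(y^k-e_j)-Z(y^{k+1})\quad\text{for }k\le t,\qquad d_k=0\quad\text{for }k>t.$$

Then $d_t=0$, and $d_k\ge0$ by Lemma 2.1(c). If $k+1<t$ and $i=i_{k+1}$, the same lemma gives

$$d_{k+1}=(\rho^{-y_i^{k+1}}-\rho^{-y_j})C_{ij}(y^{k+1})\le(\rho^{-y_i^{k}}-\rho^{-y_j})C_{ij}(y^{k})=Z(y^k-e_j)-Z(y^k-e_i)\le d_k.$$

Hence $D(k)=\sum_{l\ge k}d_l$ is nonincreasing and convex. Let $\tilde F=F_y-D$, extended by (3.1).

For integers $0\le k\le t$ and $h\ge-1$, put $R(k,h)=Z(y^k+he_j)-D(k)$. We claim that

$$R(k,h)\ge\tilde F(k-h),\quad\text{with equality if }h\le0\text{ or }k=0.\tag{3.5}$$

Equality for $h=0$ and $h=-1$ follows from the definitions of $\tilde F$ and $d_k$. Equality for $k=0$ then follows from Lemma 2.1(b) and (3.1). If $k,h\ge1$, let $i=i_{k-1}$ and $z=y^{k-1}+he_j$. By Lemma 2.1(c),

$$\begin{aligned}R(k,h)-R(k-1,h-1)&=d_{k-1}-[Z(z-e_j)-Z(z-e_i)]\\&=(\rho^{-y_j-h}-\rho^{-y_j})\,C_{ij}(y^{k-1})\ \ge0.\end{aligned}$$

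Repeating this step until $k$ or $h$ is zero proves (3.5).

Now let $r=s(x)$, and follow $\pi$ from $y+re_j$ along a run of zeros. There are two cases.

*Case 1: $r=-1$.* After $l\le t$ zeros the state is $y^l-e_j$, and (3.5) gives equality in (3.4). After $l>t$ zeros the state is $y^{l+1}$, and equality holds because $D(l)=D(l+1)=0$.

*Case 2: $r\ge0$.* In a state $y^k+he_j$ with $k\le t$ and $h\ge1$, policy $\pi$ pulls either $i_k$ or $j$, and it pulls $j$ if $k=t$. Hence the state after $l$ zeros has the form $y^k+he_j$, where $0\le h\le r$, $l=k+r-h$, and either $k\le t$ or $h=0$. Using (3.5) if $k\le t$, and the definition of $\tilde F$ if $h=0$, we obtain

$$F_{y+re_j}(l)\ge\tilde F(k-h)+D(k)\ge\tilde F(l-r)+D(l),$$

since $k\le l$. When $l=0$ we have $k=0$, and both inequalities are equalities. □

**Proposition 3.1.** *If every score is an integer, then $\pi$ is pathwise optimal from every initial state.*

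*Proof.* In view of (3.3), we must show that $Z(y)\mathbb E_\sigma[f]\le J_f(F_y)$ for every initial state $y$, policy $\sigma$, and payoff $f$ on $\mathcal X^n$. A randomized policy is a mixture of deterministic ones, so we may take $\sigma$ to be deterministic. The proof is by induction on $n$, and there is equality when $n=0$.

Suppose that $\sigma$ starts with arm $j$, and take $\tilde F$ and $D$ from Lemma 3.4. Then

$$\begin{aligned}Z(y)\,\mathbb E_\sigma[f]&\le\sum_xb(x)J_{f_x}(F_{y+s(x)e_j})\\&\le\sum_xb(x)J_{f_x}(U_x\tilde F)+\sum_xb(x)J_{f_x}(D)\\&\le J_f(\tilde F)+J_f(D)\\&=J_f(F_y).\end{aligned}$$

The first inequality uses Lemma 2.1(a) and the induction hypothesis. The second uses Lemmas 3.3 and 3.4, and the third uses (3.2) and Lemma 3.2. □

The criterion of at least one win, studied in [10], now suffices to compare two different problems pathwise.

**Corollary 3.1.** *Consider two problems with the same $g$ and $b$ and integer scores, but possibly with different numbers of arms and different initial probabilities. Then $\pi$ in the first problem dominates every policy in the second if and only if, for every $n$, $\mathbb P_\pi(T_n\ge1)$ is at least as large in the first problem as in the second.*

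*Proof.* The condition is clearly necessary. Conversely, $\mathbb P_\pi(T_n=0)=b(0)^nF_y(n)/Z(y)$, so the condition says that the sequence $F_y/Z(y)$ is termwise no larger in the first problem. Both sequences equal $1$ at $0$. Now apply Lemma 3.3, equation (3.3), and Proposition 3.1. □

## 4. The case of a noninteger score

We begin with an example, using the values $\alpha=0.8$ and $\beta=0.3$ considered in [10]. Suppose that $m=2$ and that arm 1 is good with probability $0.6$. Let $\sigma$ pull arm 2, then arm 1, and then follow $\pi$. Direct calculation gives

$$\mathbb P_\pi(T_1\ge1\text{ or }T_4\ge2)=0.8922<0.8936=\mathbb P_\sigma(T_1\ge1\text{ or }T_4\ge2).$$

We show that an event of this kind exists whenever some score is not an integer.

The definitions of $y^k$ and $F_y$ remain in force. The *spread* of $y$ is $\max_iy_i-\min_iy_i$, and $y$ is *balanced* if its spread is at most $1$. Two states are *congruent* if they have the same coordinate sum and, after a permutation of one of them, differ by an integer vector.

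**Lemma 4.1.** *Let $y$ and $\bar y$ have the same coordinate sum, and spreads at most $B$.*

(a) *If they are congruent, then $y^k$ is a permutation of $\bar y^k$ for all $k\ge mB$.*

(b) *If they are not congruent, then $F_y(k)>F_{\bar y}(k)$ for infinitely many $k$.*

*Proof.* While a state is unbalanced, a zero leaves its minimum unchanged and lowers its sum by one. Hence both states are balanced after at most $mB$ zeros. If a balanced state has coordinates $z_1\ge\dots\ge z_m$, then after $l<m$ further zeros its coordinates, in decreasing order, are

$$(z_{l+1},\dots,z_m,\ z_1-1,\dots,z_l-1),\tag{4.1}$$

and it is still balanced. Fix $k\ge mB$, and let $z=y^k$ and $\bar z=\bar y^k$.

(a) Among the permutations of $\bar z$ that make $\bar z-z$ an integer vector, choose one that minimizes $\sum_i|\bar z_i-z_i|$. If this sum is positive, there are $i,j$ with $\bar z_i\ge z_i+1$ and $\bar z_j\le z_j-1$. Then

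$$1\ge\bar z_i-\bar z_j\ge z_i-z_j+2\ge1.$$

Equality throughout forces $\bar z_i=z_j$ and $\bar z_j=z_i$. Exchanging $\bar z_i$ and $\bar z_j$ then reduces the sum, a contradiction.

(b) Arrange $z$ and $\bar z$ in decreasing order. As in the cycle lemma (see [13]), choose $0\le l<m$ to minimize $\sum_{i\le l}(z_i-\bar z_i)$. The differences $z_i-\bar z_i$ sum to zero, so all their partial sums, taken cyclically from $l+1$, are nonnegative. By (4.1), $y^{k+l}$ majorizes $\bar y^{k+l}$. Equivalently [9], $\bar y^{k+l}$ is a convex combination of permutations of $y^{k+l}$. It is not itself such a permutation, because the states are not congruent.

The symmetric function $Z$ is strictly convex on each hyperplane of constant coordinate sum. Indeed, if $\delta\ne0$ has sum zero, then for each $0<p<m$ some set $A$ of size $p$ has $\delta(A)\ne0$. Hence $Z(\bar y^{k+l})<Z(y^{k+l})$. As $k\ge mB$ was arbitrary, (b) follows. □

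**Proposition 4.1.** *Suppose that some score is not an integer. Then, for every initial state, there are a policy $\sigma$ and positive integers $n_1<n_2$ and $k_1<k_2$ such that*

$$\mathbb P_\sigma(T_{n_1}\ge k_1\text{ or }T_{n_2}\ge k_2)>\mathbb P_\pi(T_{n_1}\ge k_1\text{ or }T_{n_2}\ge k_2).$$

*Moreover, no policy is pathwise optimal.*

*Proof.* Let $a\ge1$ be the least result whose score is not an integer.

We first find a sequence of results that takes $\pi$ to a balanced state whose two largest coordinates differ modulo $1$. If the initial coordinates are all equal modulo $1$, begin with the result $a$, after which they are not. Then take zeros until the state is balanced. By (4.1), further zeros bring each pair of consecutive coordinates to the front in turn, and one of these pairs differs modulo $1$.

Let this sequence have length $q$ and total $w$, and let $y$ be the state it leads to. In $y$, policy $\pi$ pulls some arm $i$ and, if the result is $0$, next pulls an arm $j$ with $y_i>y_j>y_i-1$. Let $\sigma$ agree with $\pi$, except that after this particular sequence it pulls $j$, then $i$, and then follows $\pi$ from the resulting state. Consider the event

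$$E_n=\{T_{q+1}\le w,\ T_{q+2+n}\le w+a\}.$$

Given the chosen sequence, $E_n$ occurs when the next result is $0$ and the following $n+1$ results total at most $a$.

Let $Q_n(z,c)$ be $Z(z)$ times the probability that $\pi$, started in $z$, obtains at most $c$ wins in $n$ games. By Lemma 2.1(a), $\mathbb P_\pi(E_n)-\mathbb P_\sigma(E_n)$ is a positive multiple of

$$\sum_{x\le a}b(x)\big[Q_n(y-e_i+s(x)e_j,\,a-x)-Q_n(y-e_j+s(x)e_i,\,a-x)\big].\tag{4.2}$$

The term with $x=0$ vanishes, because its two states are the same.

Next suppose that $0<x<a$, which cannot happen in the Bernoulli case. The two states are then congruent. Run $\pi$ from both along the same sequence of $n$ results with total at most $a-x$. All these results have integer scores, so the states remain congruent. Fewer than $a$ of the results are nonzero, and a zero cannot raise the spread above the larger of $1$ and its previous value. Hence the spreads are bounded by a constant $B$ that depends on neither $n$ nor the sequence.

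For large $n$, every such sequence contains at least $mB$ consecutive zeros. By Lemma 4.1(a), the two states are permutations of each other at the end of that run, and so they remain. By Lemma 2.1(a), the sequence contributes equally to the two values of $Q_n$. Thus these terms of (4.2) vanish for large $n$.

The remaining term, with $x=a$, is

$$b(a)b(0)^n\big[F_{y-e_i+s(a)e_j}(n)-F_{y-e_j+s(a)e_i}(n)\big].$$

Its two states have the same sum. If they were congruent, the unordered pairs $\{y_i,\,y_j+s(a)\}$ and $\{y_i+s(a),\,y_j\}$ would agree modulo $1$. This is impossible, since neither $s(a)$ nor $y_i-y_j$ is an integer. By Lemma 4.1(b), (4.2) is positive for infinitely many $n$. Taking the complement of $E_n$ proves the first assertion.

Finally, a pathwise optimal policy minimizes $\mathbb E[2^{-T_n}]$ for each $n$. Since $g/b$ is nondecreasing and not constant, $\sum_xg(x)2^{-x}<\sum_xb(x)2^{-x}$. In each game $n$ such a policy must therefore, almost surely, pull an arm most likely to be good. Its results then have the same law as those of $\pi$, which contradicts the first assertion. □

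Taking $\mathcal X=\{0,1\}$ in Propositions 3.1 and 4.1 gives criterion (1.1).

## 5. The case of continuous time

Suppose now that arm $i$ has rate $\lambda_i=\lambda$ if it is good and $\lambda_i=\mu$ if it is bad, where $\lambda>\mu>0$. Let $N_i(t)$ count its wins, and let $T(t)=\sum_iN_i(t)$. A policy is a probability vector $(a_1(t),\dots,a_m(t))$ that is predictable with respect to the history of $(N_1,\dots,N_m)$, or a mixture of such rules. Given the set of good arms, $N_i$ has intensity $\lambda_ia_i(t)$.

The initial probability that the set of good arms is $A$ is $c_{|A|}e^{w(A)}/\hat Z(w)$, where $w\in\mathbb R^m$ and $\hat Z(w)$ is the normalizing constant. With $\eta=\log(\lambda/\mu)$ and $\kappa=\lambda-\mu$, the posterior has the same form, with parameter

$$w_i(t)=w_i+\eta N_i(t)-\kappa\int_0^ta_i(\tau)\,\mathrm d\tau .$$

The policy $\pi$ divides its effort equally among the arms with the largest $w_i(t-)$. Under $\pi$, a win adds $\eta$ to a largest coordinate. An interval of length $h$ without wins replaces each $w_i$ by $\min(w_i,\ell)$, where $\sum_i(w_i-\ell)^+=\kappa h$.

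As reported in [10], Presman and Sonin [11] treated the fixed-time question for two arms by means of Pontryagin's maximum principle. The following result holds for any number of arms and for all times at once.

**Proposition 5.1.** *For all $\lambda>\mu>0$, the win processes of $\pi$ and of any other policy $\sigma$ can be coupled so that $T^\pi(t)\ge T^\sigma(t)$ for all $t\ge0$.*

*Proof.* For a positive integer $r$, divide time into slots of length $\varepsilon=\eta/(r\kappa)$, and regard the use of one arm for a whole slot as a game. Its result is Poisson with mean $\lambda\varepsilon$ or $\mu\varepsilon$, so that $\rho=e^{-\kappa\varepsilon}$ and $s(x)=rx-1$. By Proposition 3.1, the policy $\pi_r$ that always selects an arm most likely to be good is pathwise optimal for these games. This remains true against policies that also see the exact times of past wins. Given the results, those times are uniformly distributed in their slots whichever arms are good, so they serve only as randomization.

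Fix $t_0>0$. We approximate $\sigma$ and $\pi$ on $[0,t_0]$ as $r\to\infty$; it suffices to treat nonrandomized $\sigma$. Let $\mathbb Q$ be the law of $m$ independent unit-rate Poisson processes. We use the fact [6] that counting processes without common jumps, having bounded predictable intensities $\nu_i$ with respect to their own history, have $\mathbb Q$-density

$$\exp\Big\{\sum_i\int_0^{t_0}(1-\nu_i(t))\,\mathrm dt\Big\}\prod_i\ \prod_{t\le t_0:\ \Delta N_i(t)=1}\nu_i(t).\tag{5.1}$$

Let $\sigma_r$ use arm 1 in the first slot. In each later slot let it select arm $i$ with probability $\bar a_i$, the average over the preceding slot of the allocation $a_i$ that $\sigma$ prescribes along the observed history of wins. Given the good arms, the intensities of $\sigma_r$ with respect to that history are at most $\lambda$. At time $h$ into a slot that has had no win so far, they equal

$$\lambda_i\bar a_ie^{-\lambda_ih}\Big/\sum_l\bar a_le^{-\lambda_lh}.$$

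By Lebesgue's differentiation theorem, they converge to $\lambda_ia_i(t)$ outside a predictable set that is null for $\mathrm dt\times\mathbb Q$. Under $\mathbb Q$, such a set almost surely contains no jump. Hence the densities (5.1) converge almost surely. By Scheffé's lemma, the law of $T$ on $[0,t_0]$ under $\sigma_r$ converges in total variation to its law under $\sigma$.

Under $\pi$ or $\pi_r$, the decreasing rearrangement of $w(t_0)$ is determined by the win times alone. Average (5.1) over the good arms, and sum over the arms at which the wins occur. This shows that $T$ has density $\hat Z(w(t_0))/\hat Z(w)$ with respect to a Poisson process of rate $\mu$.

Now fix a finite set of win times. For large $r$ each slot contains at most one win, and a slot with a win adds $\eta-\kappa\varepsilon$ to a largest coordinate. In a stretch of slots without wins, $\pi_r$ repeatedly subtracts $\kappa\varepsilon$ from a largest coordinate. If such a stretch starts at $w'$ and ends with largest coordinate $\ell'$, then coordinate $i$ ends between $\min(w'_i,\ell'-\kappa\varepsilon)$ and $\min(w'_i,\ell')$. It is therefore within $\kappa\varepsilon$ of the value that $\pi$ would produce from $w'$ in the same time. The two updating operations of $\pi$ are continuous in the rearranged vector and the elapsed time, so the rearrangement of $w(t_0)$ under $\pi_r$ converges to that under $\pi$. Scheffé's lemma again gives convergence in total variation.

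Let $\phi$ be bounded and nondecreasing, and let $t_1,\dots,t_k\le t_0$. Under any policy, rounding these times down to multiples of $\varepsilon$ changes $(T(t_1),\dots,T(t_k))$ with probability at most $k\lambda\varepsilon$. Comparing $\pi_r$ with $\sigma_r$ and letting $r\to\infty$ gives

$$\mathbb E_\pi[\phi(T(t_1),\dots,T(t_k))]\ge\mathbb E_\sigma[\phi(T(t_1),\dots,T(t_k))].$$

Strassen's theorem, applied to an enumeration of the rational times, together with right continuity, yields the coupling. □

## 6. Final remarks

The role of the integers is that the total score of an arm is then a random walk that cannot skip a level on its way down. However many wins $\pi$ obtains from an arm, the arm's first fall below its starting level lands exactly one unit lower, just as if its first result had been $0$. With a noninteger score there is an overshoot that records earlier wins, and Section 4 shows that a rival can exploit it. Ladder variables were used for a related two-armed problem by Keener [7].

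Lemma 3.1 also gives a simple description of the wins of $\pi$ when the scores are integers. Suppose that the arms are inspected in the order $i_0,i_1,\dots$, that each inspection of a good arm succeeds with probability $1-\rho$, and that inspections of bad arms always fail. If $K\le\infty$ is the number of failures before the first success, then $\mathbb P(K\ge k)=F_y(k)/Z(y)$. Hence the density of the results under $\pi$, relative to those of a bad arm, is the mean over $K$ of $L_{I_K}$.

Now $L_{I_k}$ equals $1$ if $M<k$, equals $\rho^{-H}(1-\rho^{H+1})/(1-\rho)$ if $M=k$, and vanishes if $M>k$. Also, $\rho^{H+1}$ is the probability that the total score of a good arm ever falls by $H+1$. Thus the results of $\pi$ are distributed as those of a bad arm, played until the total score first reaches $-K$, followed by those of a good arm conditioned never to take the total score lower. This is a decomposition at the minimum of the kind found by Williams [14] for diffusions.

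Finally, the events in Proposition 4.1 involve two times, so they do not contradict the conjecture of [10]. They do show that, off the curves (1.1), it cannot be proved by a coupling that keeps $\pi$ from ever falling behind.

## References

[1] Banks, J. S. and Sundaram, R. K. (1992). A class of bandit problems yielding myopic optimal strategies. *J. Appl. Prob.* **29,** 625–632.

[2] Berry, D. A. and Fristedt, B. (1980). Two-armed bandits with a goal, II. Dependent arms. *Adv. Appl. Prob.* **12,** 958–971.

[3] Bradt, R. N., Johnson, S. M. and Karlin, S. (1956). On sequential designs for maximizing the sum of $n$ observations. *Ann. Math. Statist.* **27,** 1060–1074.

[4] Chen, Z., Lin, Y. and Zhang, J. (2024). A confirmation of a conjecture on Feldman's two-armed bandit problem. *J. Appl. Prob.* **61,** 121–136. arXiv:2206.00821.

[5] Feldman, D. (1962). Contributions to the "two-armed bandit" problem. *Ann. Math. Statist.* **33,** 847–856.

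[6] Jacod, J. (1975). Multivariate point processes: predictable projection, Radon–Nikodym derivatives, representation of martingales. *Z. Wahrscheinlichkeitsth.* **31,** 235–253.

[7] Keener, R. (1985). Further contributions to the "two-armed bandit" problem. *Ann. Statist.* **13,** 418–422.

[8] Kamae, T., Krengel, U. and O'Brien, G. L. (1977). Stochastic inequalities on partially ordered spaces. *Ann. Prob.* **5,** 899–912.

[9] Marshall, A. W., Olkin, I. and Arnold, B. C. (2011). *Inequalities: Theory of Majorization and Its Applications*, 2nd edn. Springer, New York.

[10] Nouiehed, M. and Ross, S. M. (2018). A conjecture on the Feldman bandit problem. *J. Appl. Prob.* **55,** 318–324.

[11] Presman, É. L. and Sonin, I. N. (1990). *Sequential Control With Incomplete Information: The Bayesian Approach to Multi-Armed Bandit Problems*. Academic Press, San Diego, CA.

[12] Rodman, L. (1978). On the many-armed bandit problem. *Ann. Prob.* **6,** 491–498.

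[13] Spitzer, F. (1956). A combinatorial lemma and its application to probability theory. *Trans. Amer. Math. Soc.* **82,** 323–339.

[14] Williams, D. (1974). Path decomposition and continuity of local time for one-dimensional diffusions, I. *Proc. London Math. Soc.* (3) **28,** 738–768.
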